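\documentclass[a4paper]{amsart}
\usepackage{amssymb}

\newcommand{\Comp}{\mathsf{Comp}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathbb M}
\newcommand{\C}{\mathcal C}

\newtheorem{theorem}{Theorem}
\newtheorem{df}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}

\title{On monads of capacities containing the probability measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $F$ be a subfunctor of the capacity functor on compacta which contains the probability measures. We prove that $F$ admits at most one monad structure, and that such a monad is either the probability measure monad or isomorphic to a submonad of the capacity monad given by the Sugeno integral. No form of the multiplication is assumed. It follows that the capacity functor has exactly one monad structure, while the functors of balanced, exact and convex capacities have none. We also find the least subfunctor which contains the balanced capacities and admits a monad structure.
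\end{abstract}

\maketitle

\section{Introduction}

A monad structure on a class of measures is an associative rule for reducing a measure on measures to a single measure. For probability measures such a rule is given by the Lebesgue integral. For the capacities of Choquet \cite{Ch}, Nykyforchyn and Zarichnyi \cite{NZ} found a rule given by the Sugeno integral. It completes the capacity functor $M$ on compacta to a monad $\M$.

The classes of capacities which matter most in cooperative game theory do not fit this monad. Convex capacities \cite{NZ}, balanced capacities \cite{R1} and exact capacities \cite{R2} form subfunctors of $M$, but not submonads of $\M$. These results concern one formula for the multiplication, and leave open whether another formula would work. A functor of capacities can indeed have many monad structures. Possibility capacities form a submonad of $\M$ \cite{HN} and carry a monad for every continuous t-norm (see \cite{R4}), although not all of these monads extend to $M$ \cite{R3}.

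We settle the question for all subfunctors of $M$ which contain the probability measure functor $P$. Such a subfunctor has at most one monad structure. This structure is either the usual one on $P$, or it is isomorphic to a submonad of $\M$. So, in the presence of all probability measures, the Lebesgue and the Sugeno integrals give the only associative rules up to isomorphism. In particular, no functor between $P$ and the functor $MB$ of balanced capacities carries a monad, except for $P$ itself.

The closest results known to us concern the combination of probability with nondeterminism. Plotkin's counterexample (see \cite{VW}) and its generalizations \cite{ZM} exclude distributive laws, and Dahlqvist and Neves \cite{DN} excluded every monad structure on the functor of sets of distributions. Our method is different and comes from the commutator theory of universal algebra \cite{FM}, \cite{Gu}.

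The main theorem is stated in Section 2. In Section 3 we translate a monad into operations on a plane compactum $L$, and in Section 4 we study the center of this algebra. A trivial center leads to the Sugeno integral (Section 5), and a non-trivial center forces additivity (Section 6). In Section 7 we find the monad generated by the balanced capacities.

\section{Capacities and their monads}

All compacta are non-empty compact Hausdorff spaces, and $\Comp$ is the category of compacta and continuous maps. The characteristic function of a set $A$ is denoted by $\chi_A$, and the Dirac measure at $x$ by $\delta_x$.

A {\it capacity} on a compactum $X$ is a monotone function $\nu$ from the closed subsets of $X$ to $[0,1]$ such that $\nu(\emptyset)=0$, $\nu(X)=1$ and $\nu(A)=\inf\{\nu(U)\mid U\supset A$ is open$\}$. Here $\nu(U)$ is the supremum of $\nu$ over the closed subsets of $X$ contained in $U$. The capacities form a compactum $MX$ with the subbase of sets $\{\nu\mid\nu(A)<a\}$ and $\{\nu\mid\nu(U)>a\}$, where $A$ is closed and $U$ is open. The formula $Mf(\nu)(A)=\nu(f^{-1}(A))$ makes $M$ a functor in $\Comp$ \cite{NZ}. A {\it subfunctor} $F$ of $M$ consists of closed subspaces $FX\subset MX$ with $Mf(FX)\subset FY$ for every map $f:X\to Y$.

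The regular probability measures form a subfunctor $P$. A capacity $\nu$ is {\it balanced} if $\sum\lambda_i\nu(A_i)\le1$ whenever $\lambda_i\ge0$ and $\sum\lambda_i\chi_{A_i}\le1$, the sums being finite. Balanced capacities form a subfunctor $MB\supset P$ \cite{R1}.

The Sugeno integral of $g\in C(X,[0,1])$ is
$$\int g\,d\nu=\max_{t\in[0,1]}\min\{t,\nu(g^{-1}[t,1])\}.$$
It is $1$-Lipschitz in $g$, and $\int g\,dMf(\nu)=\int g\circ f\,d\nu$. The functions $\nu\mapsto\int g\,d\nu$ are continuous and separate the points of $MX$ (see \cite{NR}). Hence $Mf(\nu)$ is jointly continuous in $f$ and $\nu$, for the uniform convergence of maps.

A {\it monad} $(F,\eta,\mu)$ consists of a functor $F$ and natural transformations $\eta:\Id\to F$ and $\mu:F^2\to F$ with $\mu\circ F\eta=\mu\circ\eta F=\id$ and $\mu\circ F\mu=\mu\circ\mu F$. A subfunctor of $M$ preserves the one-point space, so its unit must be $\eta X(x)=\delta_x$. The multiplication of the probability measure monad is the barycenter map (see \cite{Fed}). The multiplication of $\M$ is
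$$\mu^MX(\C)(A)=\sup\{t\in[0,1]\mid \C(\{\nu\in MX\mid\nu(A)\ge t\})\ge t\}.$$

Let $\nu_*$ be the capacity on $\{1,2,3\}$ which equals $1/2$ on every non-empty proper subset.

\begin{theorem}\label{main}
Let $F$ be a subfunctor of $M$ containing $P$. Then $F$ admits at most one monad structure. If it admits one, then exactly one of the following holds:
\begin{enumerate}
\item $F=P$ and the multiplication is the barycenter map;
\item $\nu_*\in F\{1,2,3\}$ and the monad is isomorphic to a submonad of $\M$.
\end{enumerate}
\end{theorem}

Since $\nu_*$ is not balanced, we obtain the following.

\begin{cor}
The monad $\M$ is the only monad structure on $M$. A subfunctor $F\ne P$ with $P\subset F\subset MB$ admits no monad structure. This applies to the functors of balanced, exact and convex capacities.
\end{cor}

The t-norm monads on possibility capacities show that the assumption $P\subset F$ cannot be omitted.

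In Sections 3--6 we fix a monad $(F,\eta,\mu)$ with $P\subset F\subset M$.

\section{Operations generated by a monad}

We first reduce the problem to finite sets. For a closed set $Y\subset X$ we identify $FY$ with its image in $FX$.

\begin{lemma}\label{dense}
For each compactum $X$ there is a net of maps $k_\gamma:X\to FY_\gamma$, with $Y_\gamma\subset X$ finite, such that $\mu Y_\gamma(Fk_\gamma(\nu))\to\nu$ for every $\nu\in FX$. Moreover, the elements $F\rho(\nu)$, where $I$ and $Y\subset X$ are finite, $\nu\in FI$ and $\rho:I\to FY$, are dense in $F^2X$.
\end{lemma}

\begin{proof}
For a finite cover $\gamma$ of $X$ by non-empty open sets, choose points $y_U\in U$ and a subordinate partition of unity $(\varphi_U)_{U\in\gamma}$. Put $k_\gamma(x)=\sum_U\varphi_U(x)\delta_{y_U}$. As the covers are refined, $k_\gamma\to\eta X$ uniformly. Hence $\mu X(Fk_\gamma(\nu))\to\mu X(F\eta X(\nu))=\nu$. Applying this to $FX$, we see that the elements $F\rho(\nu)$ with $\rho:I\to FX$ are dense in $F^2X$. It remains to approximate the finitely many values of $\rho$.
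\end{proof}

For $\nu\in FI$ and a continuous map $x:I\to FX$ put
$$\nu[x]=\mu X(Fx(\nu)).$$
Unless stated otherwise, $I$ and $J$ are finite and we regard $x$ as a tuple.

\begin{df}
An algebra is a compactum $A$ with continuous maps $FI\times A^I\to A$, $(\nu,x)\mapsto\nu[x]$, such that
$$\delta_i[x]=x_i,\qquad (\nu[\rho])[y]=\nu[(\rho_i[y])_{i\in I}]$$
for all $\nu\in FI$, $\rho\in(FJ)^I$, $x\in A^I$ and $y\in A^J$.
\end{df}

By the monad laws each $FX$ is an algebra and each $Ff$ is a homomorphism. The quotient of an algebra by a closed congruence is an algebra. In any algebra the map $\nu\mapsto\nu[x]$ is a homomorphism, a composition of operations is an operation, and
\begin{equation}\label{minor}
Ff(\nu)[y]=\nu[y\circ f]\quad\text{for } f:I\to J.
\end{equation}
In particular, the operations are idempotent: $\nu[a,\dots,a]=a$.

Put $L=F\{0,1\}$. We identify $p\in L$ with the point
$$(l(p),u(p))=(p(\{1\}),1-p(\{0\}))$$
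of the unit square, and denote the coordinatewise order by $\le$. A number $s\in[0,1]$ is identified with $(1-s)\delta_0+s\delta_1$, that is, with $(s,s)\in L$. We have $p[0,1]=p$. For $\nu\in FI$ and $A\subset I$,
$$\nu[\chi_A]=F\chi_A(\nu)=(\nu(A),1-\nu(I\setminus A)).$$
Thus the homomorphisms $F\chi_A:FI\to L$ separate points. By Lemma \ref{dense}, {\it the operations on $L$ determine $\mu$.}

In any algebra $s\mapsto s[a,b]$ is a path from $a$ to $b$, and the operation $m(a,b)=\frac12[a,b]$ is commutative. The transposition of $\{0,1\}$ induces an automorphism $p\mapsto\bar p$ of $L$. It is the reflection $(l,u)\mapsto(1-u,1-l)$, and $\bar p[a,b]=p[b,a]$. Its fixed points form the set $S=\{p\in L\mid l(p)+u(p)=1\}$. We also put
$$p\ast q=p[0,q],\qquad R=\{(\nu[0,0,1],\nu[0,1,1])\mid\nu\in F\{1,2,3\}\}.$$
The relation $R$ depends only on the functor $F$. Let $\preceq$ be its transitive closure.

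\begin{lemma}\label{order}
\begin{enumerate}
\item The relation $\preceq$ is a partial order on $L$ with least element $0$ and greatest element $1$. It is contained in $\le$ and is reversed by the reflection.
\item The element $\nu[x]$ is $\preceq$-monotone in $x\in L^I$. If $a\preceq b$, then $p[a,b]$ is $\preceq$-monotone in $p$.
\item The set $S$ is a subalgebra, and it is a segment or a point. Every point of $L$ is $\preceq$-comparable with a point of $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
The relation $R$ is the subalgebra of $L^2$ generated by $(0,0)$, $(0,1)$ and $(1,1)$. So it contains all pairs $(p,p)$, $(0,p)$, $(p,1)$, it is preserved by the operations, and it is reversed by the reflection. It is contained in $\le$ because capacities are monotone. This gives (1) and the first part of (2). The second part follows from $\nu[a,a,b]\preceq\nu[a,b,b]$.

The fixed point set $S$ is a closed subalgebra, hence a compact path-connected subset of a line. If $l(p)+u(p)\le1$, then the path $s[p,1]$ stays above $p$ and meets $S$. The other case is symmetric.
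\end{proof}

\section{The center of an algebra}

Let $\alpha$ and $\beta$ be reflexive symmetric relations on an algebra $A$. An {\it $(\alpha,\beta)$-matrix} is a family
$$H_{ij}=\nu[x^i,z^j],\qquad i,j\in\{0,1\},$$
where the tuples $x^0,x^1$ are coordinatewise $\alpha$-related and the tuples $z^0,z^1$ are coordinatewise $\beta$-related. We write $C(\alpha,\beta)$ if $H_{00}=H_{01}$ implies $H_{10}=H_{11}$ for every such matrix. This is the usual term condition.

The next two lemmas give it some properties which are familiar in congruence modular varieties \cite{FM}. Continuity in the probability measure takes the place of modularity. The second half of the following proof is a continuous version of Gumm's shifting lemma \cite{Gu}.

\begin{lemma}\label{marg}
The condition $C(\alpha,\beta)$ holds if and only if, for every $(\alpha,\beta)$-matrix $H$, the element $\pi[H]$ depends only on the two marginals of $\pi\in P(\{0,1\}^2)$.
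\end{lemma}

\begin{proof}
Necessity. Let $\pi$ and $\pi'$ have the same marginals. Choose a probability measure $\Pi$ on the triples $(i,j,k)\in\{0,1\}^3$ whose $(i,j)$-marginal is $\pi$ and whose $(i,k)$-marginal is $\pi'$. The second marginals of $\pi$ and $\pi'$ agree, so (\ref{minor}) gives
$$\Pi[(\nu[x^0,z^j])_{ijk}]=\Pi[(\nu[x^0,z^k])_{ijk}].$$
By $C(\alpha,\beta)$ we may replace the tuple $(x^0)_{ijk}$ by $(x^i)_{ijk}$ on both sides. We obtain $\pi[H]=\pi'[H]$.

Sufficiency. Let $H_{00}=H_{01}$. Write $\pi[H]=G(s,t)$, where $s$ is the mass of row $1$ and $t$ is the mass of column $1$. Taking product measures, we see that $G$ is continuous. By (\ref{minor}), moving mass inside row $0$ does not change $\pi[H]$. Hence $G(s,\cdot)$ is constant on $[a,a+1-s]$ for each $a\in[0,s]$. So it is constant on $[0,1]$ if $s<1$. Letting $s\to1$, we get $H_{10}=G(1,0)=G(1,1)=H_{11}$.
\end{proof}

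\begin{lemma}\label{comm}
\begin{enumerate}
\item $C(\alpha,\beta)$ is equivalent to $C(\beta,\alpha)$.
\item For each $\beta$ there is a closed congruence $\beta^\perp$ such that $C(\alpha,\beta)$ is equivalent to $\alpha\subset\beta^\perp$.
\item Let $h:A\to B$ be a surjective homomorphism of algebras, and let $\alpha,\beta$ be congruences on $A$ with $\alpha\cap\beta\subset\ker h$. Then $C(h(\alpha),h(\beta))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The condition of Lemma \ref{marg} is symmetric.

(2) Let $\beta^\perp$ consist of the pairs $(a,b)$ such that
$$\nu[a,z]=\nu[a,z']\iff\nu[b,z]=\nu[b,z']$$
for all $\nu$ and all $\beta$-related tuples $z,z'$. This is an equivalence relation. Since $\beta$ is reflexive, arbitrary constants can be included in $z$ and $z'$. Changing one argument at a time, we see that $\beta^\perp$ is a congruence and has the stated property. The condition of Lemma \ref{marg} passes from $\beta^\perp$ to its closure, so $\beta^\perp$ is closed.

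(3) Every $(h(\alpha),h(\beta))$-matrix is the image of an $(\alpha,\beta)$-matrix $H$. The rows of $H$ agree modulo $\alpha$ and its columns agree modulo $\beta$. So, if $\pi$ and $\pi'$ have the same marginals, then $\pi[H]$ and $\pi'[H]$ agree modulo $\alpha\cap\beta$. Apply Lemma \ref{marg} in $B$.
\end{proof}

The {\it center} of $A$ is the closed congruence $\zeta(A)=(A^2)^\perp$. The algebra is {\it abelian} if $\zeta(A)=A^2$. By idempotence, each class of the center is an abelian subalgebra. Lemma \ref{comm}(1) gives the following rule.

\smallskip
\noindent (Z) {\it If the tuples $x,x'$ are $\zeta(A)$-related, then the validity of $\nu[x,c]=\nu[x',c]$ does not depend on the tuple $c$.}
\smallskip

Put $\zeta=\zeta(L)$, and let $h:L\to L/\zeta$ be the quotient map. Let $\zeta_2$ be the preimage of $\zeta(L/\zeta)$. This is a closed congruence on $L$, invariant under the reflection. The next lemma is the key step. It uses the fact that a capacity on three points is determined by its images on two points.

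\begin{lemma}\label{key}
We have $(p\ast p,p)\in\zeta_2$ for every $p\in L$.
\end{lemma}

\begin{proof}
Let $\theta_{ij}$ be the kernel of $F\chi_{\{i,j\}}:F\{1,2,3\}\to L$. Then $\theta_{12}\cap\theta_{23}\cap\theta_{13}$ is the equality relation. Consider the homomorphism $\Phi:F\{1,2,3\}\to L$, $\Phi(\nu)=\nu[0,p,1]$.

The elements $q[\delta_1,\delta_3]$, $q\in L$, are all $\theta_{13}$-related, and $\Phi(q[\delta_1,\delta_3])=q$. Hence $\Phi$ is onto and $\Phi(\theta_{13})=L^2$. Lemma \ref{comm}(3) gives $\Phi(\theta_{12}\cap\theta_{23})\subset\zeta$. So the same lemma applies to $h\Phi$, and gives $C(\alpha,\beta)$ for $\alpha=h\Phi(\theta_{12})$ and $\beta=h\Phi(\theta_{23})$.

Put $\gamma=\alpha\cap\beta$. The congruence $\gamma^\perp$ contains both $\alpha$ and $\beta$, hence the pairs $(h(0),h(p))$ and $(h(p),h(1))$. Since $h(0)$ and $h(1)$ generate $L/\zeta$ and the operations are idempotent, $\gamma^\perp$ contains all pairs. By symmetry, $\gamma\subset\zeta(L/\zeta)$.

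Finally, $\Phi(p[\delta_1,\delta_2])=p\ast p$. The element $p[\delta_1,\delta_2]$ is $\theta_{12}$-related to $\delta_2$ and $\theta_{23}$-related to $p[\delta_1,\delta_3]$, and $\Phi$ sends both of these to $p$. Thus $(h(p\ast p),h(p))\in\gamma$.
\end{proof}

\section{Monads with trivial center}

We assume in this section that $\zeta$ is the equality relation. Then so is $\zeta_2$, and $p\ast p=p$ for all $p\in L$. Formula (\ref{sug}) below is the lattice-valued Sugeno integral; compare \cite{CM}.

\begin{lemma}\label{lattice}
The order $\preceq$ coincides with $R$ and makes $L$ a distributive topological lattice, with $p\wedge q=p[0,q]$ and $p\vee q=p[q,1]$. For $\nu\in FI$ and $x\in L^I$ we have
\begin{equation}\label{sug}
\nu[x]=\bigvee_{A\subset I}\Big(\nu[\chi_A]\wedge\bigwedge_{i\in A}x_i\Big).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{order}, $p\ast q\preceq p[0,1]=p$ and $p\ast q\preceq p[q,q]=q$. If $z\preceq p$ and $z\preceq q$, then $z=z\ast z\preceq p\ast q$. So $p\ast q$ is the meet. Applying the reflection, we see that $p[q,1]$ is the join. Both are continuous. The map $p\mapsto p\wedge c=p[0,c]$ is an algebra homomorphism, so
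$$(p\vee q)\wedge c=p[q\wedge c,c].$$
The map $p\mapsto(p\wedge c)\vee(q\wedge c)$ is also an algebra homomorphism, and it sends $0$ to $q\wedge c$ and $1$ to $c$. Hence it equals $p\mapsto p[q\wedge c,c]$. This proves distributivity. If $p\preceq q$, then $(p,q)=(p[0,q],p[q,q])\in R$.

For each $A\subset I$, monotonicity and (\ref{minor}) give
$$\nu[\chi_A]\wedge\bigwedge_{i\in A}x_i\ \preceq\ \nu[x]\ \preceq\ \nu[\chi_A]\vee\bigvee_{i\notin A}x_i.$$
The left inequality gives $\succeq$ in (\ref{sug}). Let a prime filter $Q$ contain $\nu[x]$, and put $A=\{i\mid x_i\in Q\}$. The right inequality gives $\nu[\chi_A]\in Q$. So $Q$ contains the right side of (\ref{sug}). This proves $\preceq$.
\end{proof}

A lattice has breadth at most $n$ if the join of any non-empty finite set is the join of at most $n$ of its elements. We use the theorem of Baker and Stralka \cite{BS} (see also \cite{St}): {\it a compact distributive topological lattice of finite breadth $n$ embeds, algebraically and topologically, in a product of $n$ compact chains.}

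\begin{lemma}\label{lambda}
There is a continuous lattice homomorphism $\lambda:L\to[0,1]$ such that $\lambda(0)=0$, $\lambda(1)=1$ and the map $p\mapsto(\lambda(p),\lambda(\bar p))$ is injective.
\end{lemma}

\begin{proof}
Suppose that $x_1\vee x_2\vee x_3$ differs from the join of any two of the $x_i$. Put $o=\bigvee_{i<j}(x_i\wedge x_j)$ and $a_i=o\vee x_i$. Then $a_i\ne o$, and $a_i\wedge a_j=o$ for $i\ne j$. So the join embeds the product of the three order intervals $[o,a_i]$ in $L$. Each interval contains the path $s[o,a_i]$, hence an arc. This embeds a cube in the plane, which is impossible. Thus $L$ has breadth at most $2$.

A compact connected metrizable chain is isomorphic to a real segment or a point. So the theorem of Baker and Stralka gives a continuous lattice embedding $(\lambda_1,\lambda_2):L\to\R^2$. Choose $e\in S$ maximizing $\lambda_1$ on $S$. Since $S$ is an antichain, $e$ minimizes $\lambda_2$ on $S$. Consider the lattice homomorphisms
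$$a(p)=\lambda_1(p\wedge e),\qquad b(p)=\lambda_2(e)-\lambda_2(\bar p\wedge e)\ge0.$$

Let $b(p)>0$. Then $\lambda_2(\bar p)<\lambda_2(e)$, so $\bar p$ lies above no point of $S$. By Lemma \ref{order} it lies below a point of $S$, whence $\lambda_1(\bar p)\le\lambda_1(e)$. Therefore $\bar p\preceq e$ and $e\preceq p$, so $a$ attains its maximum at $p$.

It follows that the image of $(a,b)$ is a chain in $\R^2$. Hence $a+b$ is a lattice homomorphism, and its value determines the values of $a$ and $b$. Its values at $p$ and $\bar p$ thus determine $p\wedge e$ and $\bar p\wedge e=\overline{p\vee e}$. By distributivity they determine $p$. Normalizing $a+b$, we get $\lambda$.
\end{proof}

\begin{prop}\label{first}
If $\zeta$ is the equality relation, then $\nu_*\in F\{1,2,3\}$ and $(F,\eta,\mu)$ is isomorphic to a submonad of $\M$.
\end{prop}

\begin{proof}
We have $m(0,1)=m(0,\frac12)=m(\frac12,1)=\frac12$. Hence $m(m(\delta_1,\delta_2),\delta_3)=\nu_*$.

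We claim that for each compactum $X$ and each $\nu\in FX$ there is a unique $j\nu\in MX$ such that
\begin{equation}\label{j}
\lambda(\nu[x])=\int\lambda\circ x\,d(j\nu)\quad\text{for all continuous }x:X\to L.
\end{equation}
For a closed set $A$ and an open set $U\supset A$, a Urysohn function $x:X\to[0,1]\subset L$ satisfies $\chi_A\le\lambda\circ x\le\chi_U$. The integral then lies between $j\nu(A)$ and $j\nu(U)$. This proves uniqueness. For finite $X$ the capacity $j\nu(A)=\lambda(\nu[\chi_A])$ satisfies (\ref{j}) by (\ref{sug}). In general, the pairs satisfying (\ref{j}) form a closed subset of $FX\times MX$. Its projection contains $FY$ for all finite $Y\subset X$, and so equals $FX$ by Lemma \ref{dense}. Thus $j$ exists and is continuous. By uniqueness it is natural, so it preserves the unit.

Let $j\nu=j\nu'$. Applying (\ref{j}) to $x$ and $\bar x$, we get $\nu[x]=\nu'[x]$ for all continuous $x:X\to L$. The maps $F\chi_A$ separate the points of $FY$ for finite $Y$, so $\nu[k]=\nu'[k]$ for all continuous $k:X\to FY$. Lemma \ref{dense} gives $\nu=\nu'$. Thus $j$ is an embedding.

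Finally, let $I$ and $Y$ be finite, $\nu\in FI$, $\rho\in(FY)^I$ and $A\subset Y$. Then
$$j(\nu[\rho])(A)=\lambda\big(\nu[(\rho_i[\chi_A])_{i\in I}]\big)=\int j\rho_i(A)\,d(j\nu)(i).$$
This says that $j\circ\mu$ and $\mu^M\circ Mj\circ jF$ agree at $F\rho(\nu)$. By naturality and Lemma \ref{dense} they agree everywhere.
\end{proof}

\section{Monads with non-trivial center}

We assume now that $\zeta$ is not the equality relation. Then there is an abelian algebra with more than one point.

We use the theorem of Kearnes and Szendrei \cite{KS}: {\it in a variety satisfying a non-trivial idempotent Mal'cev condition, every abelian algebra is quasi-affine.} Quasi-affine means that the algebra is a subset of an abelian group $G$, and each operation is the restriction of a map $\sum r_ix_i+c$, where the $r_i$ are endomorphisms of $G$ and $c\in G$. The identities $m(a,a)=a$ and $m(a,b)=m(b,a)$ form such a Mal'cev condition.

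\begin{lemma}\label{w}
For each $p\in L$ there is a unique $w(p)\in[0,1]$ with $m(p,1-w(p))\in S$. The function $w$ is continuous and $\preceq$-monotone, $w(\bar p)=1-w(p)$, and $w(s)=s$ for $s\in[0,1]$. For $\nu\in FI$ the weights $w_i=w(\nu[\chi_{\{i\}}])$ have sum $1$, and
\begin{equation}\label{lin}
w(\nu[x])=\sum_iw_iw(x_i)\quad\text{for }x\in L^I.
\end{equation}
Every abelian algebra is algebraically isomorphic to a convex subset of a real vector space, with the operations $\nu[x]=\sum_iw_ix_i$.
\end{lemma}

\begin{proof}
Let $V$ be any abelian algebra with more than one point, and let $V\subset G$ be as above. After a translation we have $0_G\in V$. Then $c=0_G$ by idempotence, and $r_i(V)\subset V$. So we may assume that $V$ generates $G$. Then the $r_i$ are unique and $\sum r_i=\id$.

For $p\in L$ define an endomorphism $r(p)$ by $r(p)v=p[0_G,v]$, $v\in V$. The coefficients of $\nu$ are $r_i=r(\nu[\chi_{\{i\}}])$, and
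$$r(0)=0,\quad r(1)=\id,\quad r(\bar p)=\id-r(p),\quad r(\nu[x])=\sum_ir_i\,r(x_i).$$
Take for $\nu$ the probability measure with masses $s,t,1-s-t$, and take $x=(1,1,0)$. We get $r(s+t)=r(s)+r(t)$. Hence $n\,r(1/n)=\id$, so $G$ is a rational vector space and $r(s)=s\cdot\id$ for rational $s$. Therefore $s[0_G,t[0_G,v]]=(st)[0_G,v]$ for rational $s,t\in[0,1]$, and by continuity in $V$ for all $s,t\in[0,1]$. So $r|_{[0,1]}$ extends to a ring homomorphism on $\R$, which makes $G$ a real vector space.

Let $p\in L$. Since $m(p,0)\preceq\frac12\preceq m(p,1)$, there is $s\in[0,1]$ with $m(p,1-s)\in S$. On $S$ we have $r=\frac12\id$. Thus $r(p)+(1-s)\id=\id$, that is, $r(p)=s\cdot\id$. Since $G$ is non-zero, $s$ is unique. So $w$ is well defined, has a closed graph, and satisfies $r(p)=w(p)\id$ for every choice of $V$. The stated formulas follow, and (\ref{lin}) implies monotonicity.
\end{proof}

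\begin{lemma}\label{fibre}
We have $S=w^{-1}(1/2)$. If $w(p)=w(q)$, then $(p,q)\in\zeta$.
\end{lemma}

\begin{proof}
Clearly $w=1/2$ on $S$. If $w(p)<1/2$, then $p$ lies above no point of $S$. So it lies below one, and $l(p)+u(p)\le1$. Now let $w(p)=1/2$. Applying this to $s[0,p]$ and $s[0,\bar p]$ and letting $s\to1$, we obtain $p\in S$.

Put $s_k=2^{-2^{-k}}$. We have $w(p\ast p)=w(p)^2$. So, applying $p\mapsto p\ast p$ to $s_k$ exactly $k$ times, we reach a point $q_k\in S$. Lemma \ref{key} gives $(s_k,q_k)\in\zeta_2$, and the reflection gives $(1-s_k,q_k)\in\zeta_2$. Since $s_k\to1$ and $\zeta_2$ is a closed congruence, $(0,1)\in\zeta_2$. Hence $\zeta_2=L^2$, and $L/\zeta$ is abelian. By Lemma \ref{w}, the element $h(p)=p[h(0),h(1)]$ depends only on $w(p)$.
\end{proof}

In particular, the fibres of $w$ are abelian algebras. We will show that they are points. Otherwise the slopes of increasing paths across the fibres are bounded by compactness, while composition always makes them larger. This amplification is similar in spirit to Ornstein's construction \cite{Or}.

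\begin{lemma}\label{inj}
The function $w$ is injective.
\end{lemma}

\begin{proof}
The map $x\mapsto m(x,1-w(x))$ from $L$ to $S$ is injective on each fibre of $w$. Indeed, let $w(x)=w(x')$ and $m(x,c)=m(x',c)$. By (Z) we may replace $c$ by $x$ or by $x'$, and we get $x=m(x,x')=x'$. So we are done if $S$ is a point.

Suppose that $S$ is a segment with ends $e_0\ne e_1$. It is an abelian algebra. By Lemma \ref{w} the path $s\mapsto s[e_0,e_1]$ is injective, so it is an affine homeomorphism of $[0,1]$ onto $S$. Define $\sigma:L\to[0,1]$ by
$$m(x,1-w(x))=\sigma(x)[e_0,e_1].$$
Then $\sigma$ is continuous, injective on each fibre and affine on $S$, and $\sigma(e_1)-\sigma(e_0)=1/2$.

\smallskip
{\it Step 1. If $w(x_i)=w(x_i')$ for all $i$, then}
\begin{equation}\label{sigma}
\sigma(\nu[x])-\sigma(\nu[x'])=\sum_iw_i\,(\sigma(x_i)-\sigma(x'_i)).
\end{equation}
It suffices to change one argument. Let $g(y)=\nu[y,c]$, where $c$ is a fixed tuple and $y$ has weight $k$. Let $x,x'\in L$ satisfy $w(x)=w(x')=s$. Put $t=w(g(x))=w(g(x'))$ and
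$$g_1(y)=m(g(y),1-t),\qquad g_2(y)=k[e_0,m(y,1-s)].$$
We claim that $m(g_1(x),g_2(x'))=m(g_1(x'),g_2(x))$. By (Z) it is enough to check this after replacing all the constant arguments $c$, $1-t$, $e_0$, $1-s$ by $x$. The computation then takes place in the abelian fibre of $x$, where both sides equal $(1-\frac k4)x+\frac k4x'$. The four values of $g_1$ and $g_2$ in the claim lie in $S$. So the claim reads $\sigma(g(x))+k\sigma(x')=\sigma(g(x'))+k\sigma(x)$, as required.

\smallskip
Call $(x,y;x',y')$ a {\it fork over} $[s,t]$ if $x\preceq y$, $x'\preceq y'$ and
$$w(x)=w(x')=s<t=w(y)=w(y').$$
Its {\it slope} is the number
$$\kappa=\frac{(\sigma(y)-\sigma(y'))-(\sigma(x)-\sigma(x'))}{t-s}.$$
Forks exist, for example $(0,1;0,1)$.

\smallskip
{\it Step 2. The slopes of forks are bounded above.}
Put $o=m(e_0,e_1)$. We first find an open neighbourhood $U$ of $o$ in $L$ and $k_0\in(0,1)$ such that the equation
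\begin{equation}\label{solve}
k[c,x]=z
\end{equation}
has a solution $c\in L$ whenever $z\in U$, $x\in L$ and $0<k\le k_0$.

For $i=0,1$ put $c_i(a)=(2a)[0,e_i]$ if $0\le a\le1/2$, and $c_i(a)=(2a-1)[e_i,1]$ if $1/2\le a\le1$. Then $c_i$ is continuous, $w(c_i(a))=a$ and $c_i(1/2)=e_i$. Take $a=(w(z)-kw(x))/(1-k)$. As $z\to o$ and $k\to0$, we have $a\to1/2$ and $k[c_i(a),x]\to e_i$, uniformly in $x$. So for suitable $U$ and $k_0$,
$$\sigma(k[c_0(a),x])<\sigma(z)<\sigma(k[c_1(a),x]).$$
The fibre $w^{-1}(a)$ is path-connected, so it contains a point $c$ with $\sigma(k[c,x])=\sigma(z)$. We also have $w(k[c,x])=w(z)$, so (\ref{solve}) holds.

Next, there is $\varepsilon>0$ such that $U$ contains every $z\succeq o$ with $w(z)\le1/2+\varepsilon$. Otherwise compactness gives a point $z\notin U$ with $z\ge o$ and $w(z)=1/2$. Then $z\in S$ by Lemma \ref{fibre}, which forces $z=o$.

Take a fork $(x,y;x',y')$ over $[s,t]$ with slope $\kappa$. Choose a positive integer $N$ so that $k=\varepsilon/(N(t-s))\le k_0$. Put $z_0=z_0'=o$. For $0\le n<N$ choose $b_n,b_n'$ with
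$$z_n=k[b_n,x],\qquad z_n'=k[b_n',x'],$$
and put $z_{n+1}=k[b_n,y]$ and $z_{n+1}'=k[b_n',y']$. This is possible: by induction $z_n,z_n'\succeq o$ and $w(z_n)=w(z_n')=1/2+n\varepsilon/N$, so $z_n,z_n'\in U$.

We have $w(b_n)=w(b_n')$. By (\ref{sigma}), the difference $\sigma(z_n)-\sigma(z_n')$ changes at each step by $k(t-s)\kappa=\varepsilon\kappa/N$. Hence $\varepsilon\kappa=\sigma(z_N)-\sigma(z_N')\le1$, and $\kappa\le1/\varepsilon$.

\smallskip
{\it Step 3. If there is a fork with slope $\kappa$, then there is one with slope at least $\kappa+1/2$.}
Both operations $e_0,e_1$ have weights $(\frac12,\frac12)$. So by (\ref{sigma}) the difference $\sigma(e_1\ast x)-\sigma(e_0\ast x)$ depends only on $w(x)$. Denote it by $D(w(x))$. Taking $x\in[0,1]$, we see that $D$ is continuous, $D(0)=0$ and $D(1)=1/2$. Choose $k\in(0,1/2)$ such that $D(b)-D(k)\ge1/4$ for all $b\in[1-k,1]$.

Let the given fork lie over an interval of length $d$. Apply the map $k[a,\cdot\,]$, where $a\in[0,1]$, to its four points. By (\ref{lin}) and (\ref{sigma}) the result is a fork with slope $\kappa$. Varying $a$, we obtain such a fork over every interval of length $kd$ with left end in $[k,1-k]$. Consecutive intervals of this kind tile some $[k,b]$ with $b\in[1-k,1]$. So one of them, say $[s,t]$, satisfies $D(t)-D(s)\ge(t-s)/4$.

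Let $(x,y;x',y')$ be a fork with slope $\kappa$ over this interval. Then
$$(e_1\ast x,\ e_1\ast y;\ e_0\ast x',\ e_0\ast y')$$
is a fork over $[s/2,t/2]$. By (\ref{sigma}),
$$\sigma(e_1\ast y)-\sigma(e_0\ast y')=D(t)+\tfrac12(\sigma(y)-\sigma(y')),$$
and the same holds for $x,x'$ with $s$ in place of $t$. So the new slope is
$$\kappa+2\,\frac{D(t)-D(s)}{t-s}\ge\kappa+\frac12.$$

Steps 2 and 3 contradict each other. Hence $S$ is a point.
\end{proof}

\begin{prop}\label{second}
If $\zeta$ is not the equality relation, then $F=P$ and $\mu$ is the barycenter map.
\end{prop}

\begin{proof}
The points $p$ and $w(p)$ of $L$ lie in the same fibre, so $p=w(p)$ by Lemma \ref{inj}. Thus $L=[0,1]$, and (\ref{lin}) says that $\nu[x]=\sum w_ix_i$. Taking $x=\chi_A$, we see that every $\nu\in FI$ is the probability measure with masses $w_i$. Lemma \ref{dense} gives $F=P$. The operations on $L$ are those of the barycenter multiplication, and they determine $\mu$.
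\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Propositions \ref{first} and \ref{second} give the two alternatives. Since $\nu_*$ is not additive, the functor $F$ decides which of them holds. In the first alternative $\mu$ is the barycenter map. In the second, Lemma \ref{lattice} shows that the lattice $L$ is determined by $R$, hence by the functor $F$. Then (\ref{sug}) determines the operations on $L$, and so determines $\mu$.
\end{proof}

\section{The monad generated by balanced capacities}

We now determine how much of balancedness is compatible with a monad structure.

\begin{df}
A capacity $\nu\in MX$ is called weakly balanced if $\sum_{i=1}^n\nu(A_i)\le n-1$ for all closed subsets $A_1,\dots,A_n$ of $X$ with empty intersection.
\end{df}

We denote the set of these capacities by $MWX$. Sets with empty intersection satisfy $\sum\chi_{A_i}\le n-1$, so $MBX\subset MWX$. The induction in the next proof extends the construction of the counterexample in \cite{R1}, where one generating set is omitted at a time.

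\begin{theorem}
The construction $MW$ is a submonad of $\M$. It is the least subfunctor of $M$ which contains $MB$ and admits a monad structure.
\end{theorem}

\begin{proof}
Closed sets $A_i$ with empty intersection have open neighbourhoods $U_i$ with empty intersection. The condition $\sum\nu(U_i)>n-1$ is open and implies $\nu\notin MWX$. So $MWX$ is closed. Clearly $Mf(MWX)\subset MWY$ for $f:X\to Y$.

Let $\C\in MW(MWX)$, and suppose that $\bigcap A_i=\emptyset$ but $\sum\mu^MX(\C)(A_i)>n-1$. Then there are numbers $t_i$ with $\sum t_i>n-1$ such that the closed sets $\{\nu\in MWX\mid\nu(A_i)\ge t_i\}$ have $\C$-capacity at least $t_i$. These sets have empty intersection, which contradicts the choice of $\C$. So $MW$ is a submonad.

Now let a subfunctor $F\supset MB$ carry a monad. Since $F\ne P$, Lemma \ref{lattice} applies. The lattice $L$ contains the triangle $T=\{(l,u)\in[0,1]^2\mid l\le u\}$. Let $(l,u)\le(l',u')$ in $T$. The setwise minimum of the probability measures with masses $(1-l',l'-l,l)$ and $(1-u',u'-u,u)$ is balanced, and it shows that the two points are $R$-related. Hence the lattice operations of $L$ are coordinatewise on $T$. For a finite set $Y$, a measure $\pi\in PI$ and capacities $\nu_i\in FY\cap MWY$, formula (\ref{sug}) therefore gives
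\begin{equation}\label{mix}
\pi[(\nu_i)_{i\in I}](B)=\max_{\emptyset\ne J\subset I}\min\Big\{\pi(J),\ \min_{i\in J}\nu_i(B)\Big\}.
\end{equation}

By Lemma \ref{dense}, applied to $MW$, it suffices to prove $MWY\subset FY$ for finite $Y$. Each $\nu\in MWY$ can be written as
$$\nu(B)=\max\big(\{0\}\cup\{t_i\mid A_i\subset B\}\big),\qquad B\ne Y,$$
with non-empty sets $A_1,\dots,A_n\subset Y$ and numbers $t_i\in[0,1]$. We use induction on $n$.

Suppose that $\sum(1-t_i)<1$; this includes the case $n=0$. Then the sets $A_i$ have a common point $y$. So $\nu\le\delta_y$, and $\nu$ is balanced.

Otherwise choose a probability measure $\pi$ on $I=\{1,\dots,n\}$ with $\pi(\{i\})\le1-t_i$ for all $i$. Let $\nu_i$ be obtained from $\nu$ by omitting the pair $(A_i,t_i)$. Since $\nu_i\le\nu$, it is weakly balanced, and it belongs to $FY$ by induction. By (\ref{mix}), $\pi[\nu_1,\dots,\nu_n]\le\nu$. If $A_i\subset B$, then $\nu_k(B)\ge t_i$ for all $k\ne i$, and $\pi(I\setminus\{i\})\ge t_i$. So (\ref{mix}) also gives the opposite inequality. Hence $\nu=\pi[\nu_1,\dots,\nu_n]\in FY$.
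\end{proof}

\end{document}
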